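# Minimizing Pentagons under Central Symmetry: The Exact Bound and All Optimal Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subercaseaux, Mackey, Heule and Martins conjectured that $2m$ points in general position span at least $2\binom m5$ convex pentagons. Their two constructions attaining this number can both be drawn with central symmetry. We ask: *which centrally symmetric sets have the fewest convex pentagons?* For every $m\ge4$ we prove that the minimum over centrally symmetric sets of $2m$ points is $2\binom m5$. It is attained by exactly $2^{m-4}+2^{\lfloor m/2\rfloor-2}$ of their order types, for which we give coordinates. The proof rests on an identity between pentagons and $k$-edges, valid for every set in general position of even size at least $8$. We also show that the minimum total number of $4$-cups and $4$-caps on $n$ points is $\binom{\lfloor n/2\rfloor}4+\binom{\lceil n/2\rceil}4$, even when the signotope axioms are dropped. We do not settle the pentagon conjecture for arbitrary sets.

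## 1 Introduction

In 1935, Erdős and Szekeres [6] proved that large point sets in general position contain large convex polygons. Nearly forty years later, Erdős and Guy [5] asked for $\mu_k(n)$, the least number of convex $k$-gons spanned by $n$ such points. Much of what is known about this function comes from computer searches. A search delivers a few optimal configurations of small size, but it does not explain why they tie or what else ties with them. This article gives such an explanation for centrally symmetric configurations and $k=5$.

**The pentagon conjecture.** Write
$$B_k(n)=\binom{\lfloor n/2\rfloor}{k}+\binom{\lceil n/2\rceil}{k}.$$
Guided by local search, Subercaseaux, Mackey, Heule and Martins [15] found two constructions with $B_5(n)$ convex pentagons, the *parabolic* construction and, for $4\mid n$, the *pinwheel*. They conjectured that $\mu_5(n)=B_5(n)$ and verified this for $n\le16$. The value $\mu_5(18)=252$ is reported in [13].

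The conjecture predicts that $\mu_5(n)/\binom n5$ tends to $1/16$. Goaoc et al. [8] used flag algebras to bound this limit from below by $0.0608516$, and Choi, Lidický, Kim and Joo [4] recently obtained $0.062249116$. Mackey and Subercaseaux [13] proved the bound $(5\sqrt5-11)/4\approx0.04508$ by hand.

**Two questions.** The pinwheel is invariant under $p\mapsto-p$. For even $n$, the parabolic construction is a double chain [7], which can be redrawn on a hyperbola with the same symmetry. This suggests our main question.

**Problem 1.** What is the least number of convex pentagons in a centrally symmetric set of $2m$ points in general position, and which sets attain it?

The corresponding minimum for quadrilaterals has been determined [1, 3], but we know of no earlier treatment of pentagons. Our optimal sets are built by repeatedly adding two distant points in opposite directions. Such a step creates one pentagon for each $4$-cup and each $4$-cap, which leads to a second question.

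**Problem 2.** What is the least total number of $4$-cups and $4$-caps among $n$ points? Does it decrease if the orientations of triples may be chosen arbitrarily?

The second part is prompted by an experiment in [15]: removing the signotope axioms from the pentagon encoding did not lower the best values found.

**Table 1.** General lower bounds compared with the exact values under central symmetry.

| Number of points | 20 | 22 | 24 | 26 | 28 | 30 |
|---|---|---|---|---|---|---|
| Lower bound for all sets [4] | 477 | 880 | 1514 | 2469 | 3849 | 5785 |
| **Minimum for centrally symmetric sets** | **504** | **924** | **1584** | **2574** | **4004** | **6006** |
| **Symmetric order types attaining it** | **72** | **136** | **272** | **528** | **1056** | **2080** |

**Contributions and outline.** We solve both problems without computation; Table 1 shows some values. After the background in Section 2, we construct in Section 3 a centrally symmetric set with $2\binom m5$ pentagons for every binary word of length $m$. Section 4 proves an identity for arbitrary sets of even size $n\ge8$. It implies the conjectured bound for each such set that has, for every $k$, at least as many $(\le k)$-edges as the double chain. Section 5 deduces that, for $m\ge4$, our constructions are precisely the optimal centrally symmetric sets. Section 6 answers Problem 2, together with its analogue for colorings of $r$-tuples, and Section 7 lists open problems.

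## 2 Background

All point sets are finite and have no three points on a line. Let $\operatorname{pent}(P)$ be the number of $5$-subsets of $P$ in convex position. Put $[a,b]=\det(a,b)$. The orientation of a triple is
$$\sigma(a,b,c)=\operatorname{sgn}\big([a,b]+[b,c]+[c,a]\big),\tag{1}$$
which is $+1$ for a counterclockwise triple. Two sets have the same *order type* if some bijection between them preserves all orientations or reverses all of them. A centrally symmetric set is always translated so that $P=-P$.

Two vertices $x,y$ of the convex hull of $P$ are *antipodal* if every line through two other points of $P$ separates $x$ from $y$.

**Lemma 1.** *Let $x,y$ be antipodal in $P$, and order $P'=P\setminus\{x,y\}$ by setting $a\prec b$ when $\sigma(x,a,b)=1$. Then*
$$\operatorname{pent}(P)=\operatorname{pent}(P')+\#\{a\prec b\prec c\prec d:\ \sigma(a,b,c)=\sigma(b,c,d)\}.$$

*Proof.* Since $x$ is a hull vertex, $\prec$ is a linear order. For $a\prec b\prec c\prec d$, the simple polygon $xabcd$ turns left at $d$, $x$ and $a$. Its vertices are therefore in convex position exactly when $\sigma(a,b,c)=\sigma(b,c,d)=1$. The point $y$ sees $P'$ in the reverse order, so the condition for $y$ is that both orientations equal $-1$.

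No convex pentagon contains both $x$ and $y$. Two of its other vertices would be consecutive, and their line would not separate $x$ from $y$. ∎

Now let $|P|=n=2m$. An *edge* is a pair of points of $P$. Define the integer
$$\kappa(a,b)=\frac12\sum_{p\in P\setminus\{a,b\}}\sigma(a,b,p),$$
so that $m-1-\kappa(a,b)$ points lie to the right of the directed line $ab$. We call $|\kappa(a,b)|$ the *imbalance* of the edge. Edges of imbalance $0$ are *halving*.

Let $e_t$ count the edges of imbalance $t$, and let $N_t$ count those of imbalance at least $t$. In the usual terminology, these are the numbers of $k$-edges and $(\le k)$-edges for $k=m-1-t$. For $m\ge2$, the hull has $N_{m-1}$ edges.

**Lemma 2.** *Suppose that two hull vertices $x,y$ of $P$ form a halving edge, and let $P'=P\setminus\{x,y\}$. Then*
$$N_t(P)\ge N_t(P')+4(m-t)\qquad(1\le t\le m-1).$$
*Equality holds for all $t$ if and only if $x,y$ are antipodal.*

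*Proof.* As $a$ runs around the hull vertex $x$, the number $\kappa(x,a)$ takes each value from $-(m-1)$ to $m-1$ once. The same holds at $y$. Thus exactly $4(m-t)$ edges at $x$ or $y$ have imbalance at least $t$.

Consider an edge $ab$ of $P'$. If its line separates $x$ from $y$, it has the same imbalance in $P$ and $P'$. Otherwise, suppose that $x,y$ lie on its left. The line $xy$ meets $\operatorname{conv}P$ only in the segment $xy$. Hence the part of $\operatorname{conv}P$ on or to the right of the line $ab$ lies strictly on one side of the line $xy$. It contains at most $m-1$ points of $P$, including $a$ and $b$. So the right side of $ab$ is the smaller side in $P'$, and adding $x,y$ raises the imbalance by one. Both claims follow. ∎

Call $P$ *peelable* if it can be emptied by repeatedly deleting two hull vertices that form a halving edge of the current set. Every centrally symmetric set of even size is peelable, since any hull vertex $x$ can be deleted together with $-x$. Summing Lemma 2 over the deletions gives the following.

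**Corollary 1.** *A peelable set of $2m$ points satisfies $N_t\ge4\binom{m-t+1}2$ for $1\le t\le m-1$. For any given peeling, equality holds for all $t$ if and only if each pair is antipodal when it is deleted.*

For symmetric sets, this elementary bound is closely related to the results on quadrilaterals in [1, 3], and we claim no novelty for it.

## 3 Constructions

For a word $\varepsilon\in\{-1,1\}^m$, define
$$p_i=(3^i,\ \varepsilon_i3^{-i}),\qquad P_\varepsilon=\{\pm p_1,\dots,\pm p_m\}.$$
The points $\pm p_i$ have *index* $i$, and we put $s(\pm p_i)=\pm1$. The word $(1,\dots,1)$ gives a double chain on the hyperbola $xy=1$.

**Lemma 3.** *Name three points of $P_\varepsilon$ so that $a$ has the smallest index $i$ and $c$ has the largest index, breaking ties arbitrarily, and let $b$ be the third point. Then*
$$\sigma(c,a,b)=\operatorname{sgn}[c,a]=s(a)s(c)\,\varepsilon_i.\tag{2}$$
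*In particular, $P_\varepsilon$ is in general position.*

*Proof.* For $i<l$, the number $[p_l,p_i]=\varepsilon_i3^{l-i}-\varepsilon_l3^{i-l}$ has sign $\varepsilon_i$. This gives the second equality.

If $b=-a$ or $b=-c$, the sum in (1) equals $2[c,a]$. Otherwise, let $d,d'\ge1$ be the gaps between the three indices. Then
$$|[c,a]|\ge3^{d+d'}-\tfrac19>3^d+3^{d'}+\tfrac23\ge|[a,b]|+|[b,c]|,$$
so $[c,a]$ again determines the sign. ∎

**Proposition 1.** *Every $P_\varepsilon$ has exactly $2\binom m5$ convex pentagons. It has $e_0=m$ and $e_t=4(m-t)$ for $1\le t\le m-1$.*

*Proof.* The points $\pm p_1$ have the extreme ordinates, and they are antipodal by (2). Deleting them leaves a set of the same form, up to scaling the axes. The values of $e_t$ follow from Corollary 1 and $\sum_{t\ge0}e_t=\binom{2m}2$.

We next show that, if $a,b,c$ are listed from left to right and $i$ is their smallest index, then
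$$\sigma(a,b,c)=s(a)s(b)s(c)\,\varepsilon_i.\tag{3}$$
Replacing $(a,b,c)$ by $(-c,-b,-a)$ negates both sides, so we may assume $s(b)=s(c)=1$. If $a$ has index $i$, then (3) is (2). Otherwise $b$ has index $i$ and $s(a)=-1$. Depending on whether $c$ or $a$ has the largest index, (2) gives $\sigma(c,b,a)=\varepsilon_i$ or $\sigma(a,b,c)=-\varepsilon_i$. Both agree with (3).

Apply Lemma 1 with $x=\varepsilon_1p_1$ and $y=-x$. By (2), the order $\prec$ is the left-to-right order. Take $a\prec b\prec c\prec d$.

- If $b$ or $c$ has the smallest index, then $s(a)=-1$ and $s(d)=1$. By (3), $\sigma(a,b,c)\ne\sigma(b,c,d)$.
- If only $a$ has the smallest index, the quadruple is $(\pm p_i,p_j,p_k,p_l)$ with $i<j<k<l$. By (3), exactly one choice of the sign makes the two orientations equal.
- The remaining case, in which only $d$ has the smallest index, is symmetric.

Thus $\pm p_1$ contribute $2\binom{m-1}4$ pentagons, and induction on $m$ completes the proof. ∎

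**Proposition 2.** *For $m\ge4$, the sets $P_\varepsilon$ have exactly $2^{m-4}+2^{\lfloor m/2\rfloor-2}$ distinct order types.*

*Proof.* We show that the order types correspond to the words $(\varepsilon_2,\dots,\varepsilon_{m-1})$ up to negation and reversal.

Rule (2) does not involve $\varepsilon_m$, and changing $\varepsilon_1$ amounts to exchanging the names of $p_1$ and $-p_1$. Reflection in the horizontal axis negates the word. The linear map $(\alpha,\beta)\mapsto(3^{m+1}\beta,3^{-m-1}\alpha)$ reverses it.

Conversely, by (2) the hull is the parallelogram with vertices $\pm p_1,\pm p_m$, so the order type determines its two diagonals. Suppose we are told which diagonal is $\pm p_1$. The angular order of the remaining points around $p_1$ is their left-to-right order or its reverse, and this determines all indices. The two diagonals divide the plane into two double wedges. For $1<i<m$, the double wedge containing $\pm p_i$ is specified by
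$$\operatorname{sgn}\big([p_i,p_1]\,[p_m,p_i]\big)=\varepsilon_1\varepsilon_i.$$
So we recover the word up to negation. Choosing the other diagonal reverses it.

Put $L=m-2$. The identity fixes $2^L$ words, negation fixes none, and reversal fixes $2^{\lceil L/2\rceil}$. Their composition fixes $2^{L/2}$ words for even $L$ and none for odd $L$. Burnside's lemma gives the stated number. ∎

## 4 Pentagons and $k$-Edges

In this section $P$ is any set of $n=2m\ge8$ points, with no symmetry assumed. For a triangle $\Delta$ spanned by $P$, let $I(\Delta)$ be the number of points in its interior. Sums over $\Delta$ run over unordered triples, and sums over $t$ run from $1$ to $m-1$.

As in [13], we start from the second moment of $I(\Delta)$. We then complete a square in such a way that the quantity being squared is an *odd integer* on every triangle without a halving edge. This parity supplies the lower-order terms needed for an exact bound.

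### 4.1 Counting Identities

Write $X\simeq Y$ if $X-Y$ depends only on $n$. The next lemma combines double counting as in [13] with the known relation between quadrilaterals and $k$-edges [2, 12].

**Lemma 4.** $\displaystyle\sum_\Delta(2I(\Delta)+1)^2\simeq8\operatorname{pent}(P)-(4n-8)\sum_tt^2e_t.$

*Proof.* Let $A=\sum_\Delta I(\Delta)$ be the number of non-convex quadruples. Let $T_j$ count the $5$-subsets with $j$ hull vertices, so that $T_3=\sum_\Delta\binom{I(\Delta)}2$. A $5$-subset with $3$, $4$ or $5$ hull vertices contains $4$, $2$ or $0$ non-convex quadruples, respectively. Hence $4T_3+2T_4=(n-4)A$. Together with $T_3+T_4+T_5=\binom n5$, this gives $T_3\simeq T_5+\frac{n-4}2A$. Therefore
$$\sum_\Delta(2I(\Delta)+1)^2=8T_3+8A+\binom n3\simeq8T_5+(4n-8)A.$$

Now expand $\sum_{\{a,b\}}(2\kappa(a,b))^2$. The square terms depend only on $n$. The cross terms $2\sigma(a,b,p)\sigma(a,b,q)$ add up to $2(4-2)$ on a convex quadruple and to $2(3-3)$ on a non-convex one. Thus $\sum_tt^2e_t\simeq\binom n4-A\simeq-A$. ∎

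After a small perturbation, which preserves the order type, we may assume that no edge is vertical and no two edges are parallel. Let $\rho_a(b)\in\{1,\dots,n-1\}$ be the rank of $ab$ among the edges at $a$, in order of increasing slope. Set
$$w(a,b)=\rho_b(a)-\rho_a(b).$$
For an antisymmetric function $g$ on ordered pairs, define
$$\partial g(a,b,c)=g(a,b)+g(b,c)+g(c,a).$$

**Lemma 5.** *Every triangle satisfies $\partial w(a,b,c)=\sigma(a,b,c)\,(2I(abc)+1)$.*

*Proof.* Both sides are alternating, so list $a,b,c$ from left to right and put $\sigma=\sigma(a,b,c)$. For a vertex $v$, let $d_v$ count the points $p\notin\{a,b,c\}$ for which the line $vp$ meets the interior of the triangle. An interior point is counted at all three vertices, and an exterior point at exactly one. So $d_a+d_b+d_c=n-3+2I(abc)$.

The slopes of $ab,ac,bc$ increase if $\sigma=1$ and decrease otherwise. At $a$ and at $c$, the lines with slope strictly between those of the two sides are the ones that meet the interior. At $b$, they are the ones that miss it. Hence
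$$\begin{aligned}
\rho_a(c)-\rho_a(b)&=\sigma\,(d_a+1),\\
\rho_c(b)-\rho_c(a)&=\sigma\,(d_c+1),\\
\rho_b(a)-\rho_b(c)&=-\sigma\,(n-2-d_b).
\end{aligned}$$
Adding these equations proves the lemma. ∎

Let $W_t$ be the sum of $w(a,b)$ over the ordered pairs with $\kappa(a,b)=t$. We compute it from the circular sequence of Goodman and Pollack [10].

**Lemma 6.** *Let $1\le t\le m-1$. For each $a\in P$, the equations $\kappa(a,b)=t$ and $\kappa(a,b)=-t$ have equally many solutions $b$. Moreover,*
$$W_t=2(m-t)(n-1)-e_t-2N_{t+1}.$$

*Proof.* Rotate a direction counterclockwise through a full turn, starting vertically downward. Keep the points sorted from right to left with respect to this direction, and let $S$ consist of the first $m-t$ points. When the direction passes that of $b-a$, the points $a$ and $b$ swap adjacent positions, with $b$ moving to the right.

Give each point a counter that records its number of swaps so far. Just after the swap above, the counter of $b$ minus the counter of $a$ equals $w(a,b)$, in either half of the turn. The sum of the counters in $S$ changes as follows.

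- If $\kappa(a,b)>t$, both points lie in $S$, and the sum grows by $2$.
- If $\kappa(a,b)=t$, then $b$ replaces $a$ in $S$, and the sum changes by $w(a,b)+1$.
- If $\kappa(a,b)<t$, neither point lies in $S$, and the sum is unchanged.

Each point enters $S$ as often as it leaves, which proves the first claim. Every counter ends at $2(n-1)$, so $2(m-t)(n-1)=2N_{t+1}+W_t+e_t$. ∎

### 4.2 A Sum of Odd Squares

Define
$$f=2\kappa-\operatorname{sgn}\kappa,\qquad u=\partial f-2\,\partial w,$$
where $\operatorname{sgn}0=0$, and put
$$\Sigma(P)=\sum_\Delta u(\Delta)^2-\binom n3+(n-2)e_0.$$
Reordering the vertices of $\Delta$ can change only the sign of $u(\Delta)$, so this is well defined.

**Lemma 7.** *We have $\Sigma(P)\ge0$. If $\Sigma(P)=0$, then $|u(\Delta)|=1$ for every triangle without a halving edge.*

*Proof.* The function $f$ is odd-valued on non-halving edges. Thus $u(\Delta)$ is odd whenever $\Delta$ has no halving edge, and there are at least $\binom n3-(n-2)e_0$ such triangles. ∎

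**Theorem 1.** *Every set $P$ of $n=2m\ge8$ points in general position satisfies*
$$32\left(\operatorname{pent}(P)-2\binom m5\right)=\Sigma(P)+\sum_{t=1}^{m-1}\lambda_t\left(N_t-4\binom{m-t+1}2\right),$$
*where $\lambda_1=12n-34$ and $\lambda_t=(4n-32)(2t-1)+12n$ for $t\ge2$. All the $\lambda_t$ are positive.*

*Proof.* By Lemma 6, $\sum_{b\ne a}f(a,b)=0$ for every $a$. It follows that
$$\sum_{c\ne a,b}\partial f(a,b,c)=nf(a,b).$$
Consequently, every antisymmetric $g$ satisfies
$$\sum_\Delta\partial f\,\partial g=n\sum_{\{a,b\}}f(a,b)g(a,b).$$
Taking $g=f$ and $g=w$, and using Lemma 5, we obtain
$$\sum_\Delta u^2=n\sum_t(2t-1)^2e_t-4n\sum_t(2t-1)W_t+4\sum_\Delta(2I(\Delta)+1)^2.\tag{4}$$

Since $\sum_{j=1}^{t-1}(2j-1)=(t-1)^2$, Lemma 6 gives
$$\sum_t(2t-1)W_t\simeq-\sum_t(2t^2-2t+1)e_t.$$
Substitute this and Lemma 4 into (4), and use $e_0\simeq-\sum_te_t$. The result is
$$\Sigma(P)\simeq32\operatorname{pent}(P)-\sum_t\omega_te_t,$$
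where
$$\begin{aligned}
\omega_t&=(16n-32)t^2+(n-2)-n(2t-1)^2-4n(2t^2-2t+1)\\
&=(4n-32)t^2+12nt-4n-2\\
&=\lambda_1+\dots+\lambda_t.
\end{aligned}$$
Thus $\sum_t\omega_te_t=\sum_t\lambda_tN_t$, and the theorem holds up to an additive term depending only on $n$.

We determine this term on the double chain $D=P_{(1,\dots,1)}$. By Proposition 1, it suffices to show that $\Sigma(D)=0$. Put $C=\sum_t(m-t)(2t-1)^2$. We have $e_t=4(m-t)$, so Lemma 6 gives $W_t=2(m-t)(2t-1)$.

A triangle with all its vertices on one branch of the hyperbola is empty. A triangle with vertices $a,b$ on one branch and $c$ on the other contains exactly the points on the arc between $a$ and $b$. Indeed, this arc bulges toward $c$, and the three side lines meet the hyperbola only at the vertices. There are $n(m-t)$ such triangles in which the indices of $a$ and $b$ differ by $t$, and each has $I=t-1$. Hence
$$\sum_\Delta(2I(\Delta)+1)^2=2\binom m3+nC.$$
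Equation (4) now gives
$$\sum_\Delta u^2=4nC-8nC+8\binom m3+4nC=8\binom m3=\binom n3-(n-2)m.$$
Since $e_0=m$, we conclude that $\Sigma(D)=0$. ∎

Combining Theorem 1 with Lemma 7 and Corollary 1 gives the conjectured bound for a large class of sets.

**Corollary 2.** *Let $P$ have $2m\ge8$ points. If $N_t\ge4\binom{m-t+1}2$ for all $1\le t\le m-1$, and in particular if $P$ is peelable, then $\operatorname{pent}(P)\ge2\binom m5$.*

## 5 The Symmetric Minimizers

We can now answer Problem 1.

**Theorem 2.** *Let $m\ge4$. Every centrally symmetric set of $2m$ points in general position has at least $2\binom m5$ convex pentagons. Equality holds if and only if the set has the order type of some $P_\varepsilon$. There are exactly $2^{m-4}+2^{\lfloor m/2\rfloor-2}$ such order types.*

*Proof.* By Corollary 2 and Propositions 1 and 2, it remains to show that a set $P=-P$ attaining the bound has the order type of some $P_\varepsilon$. For such a set, every term on the right in Theorem 1 is nonnegative, and hence zero.

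**Step 1: every peeling is antipodal.** Let $Q$ be any set obtained from $P$ by repeatedly deleting a pair $\pm x$ of hull vertices, including $Q=P$. By the equality case of Corollary 1, every pair $\pm x$ of hull vertices of $Q$ is antipodal in $Q$. Applying Corollary 1 to $Q$ then shows that, if $|Q|\ge4$, its hull has four edges and so is a parallelogram.

After a linear map, the hull vertices of $P$ are $\pm x$ and $\pm y$, where $x=(1,0)$ and $y=(0,1)$. Let $P^\circ$ be the set of remaining points, and write $a=(\alpha_a,\beta_a)$. For distinct $a,b\in P^\circ$, the two orientations
$$\sigma(\pm x,a,b)=\operatorname{sgn}\big([a,b]\pm[x,a-b]\big)$$
are opposite. Hence $\sigma(x,a,b)=\operatorname{sgn}[x,a-b]$, and likewise for $y$. That is,
$$\sigma(x,a,b)=\operatorname{sgn}(\beta_a-\beta_b),\qquad\sigma(y,a,b)=-\operatorname{sgn}(\alpha_a-\alpha_b).\tag{5}$$
In particular, the points of $P^\circ$ have distinct abscissae and distinct ordinates, all nonzero.

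**Step 2: the triangles on a hull edge.** For a counterclockwise triangle $\Delta$ and another point $b$, put $\tau(b)=1$ if the four points are in convex position, and $\tau(b)=-1$ otherwise. The contribution of $b$ to $2\,\partial\kappa(\Delta)$ is $3$ if $b$ is inside $\Delta$, and $\tau(b)$ otherwise. The vertices of $\Delta$ contribute $3$ in total. By Lemma 5,
$$u(\Delta)=1+\sum_b\tau(b)-\partial(\operatorname{sgn}\kappa)(\Delta).\tag{6}$$

Take $\Delta=(x,y,a)$ with $a\in P^\circ$. In a centrally symmetric set, the line of an edge that misses the origin has strictly more points on the side of the origin. Therefore $\operatorname{sgn}\kappa(p,q)=\operatorname{sgn}[p,q]$. It follows that $\Delta$ has no halving edge and that
$$\partial(\operatorname{sgn}\kappa)(\Delta)=1-\operatorname{sgn}\alpha_a-\operatorname{sgn}\beta_a.$$

As $xy$ is a hull edge, the points $x,y,a,b$ are in convex position exactly when the line $ab$ does not separate $x$ from $y$. So $\tau(b)=\sigma(x,a,b)\sigma(y,a,b)$. This gives $\tau(-x)=-\operatorname{sgn}\beta_a$ and $\tau(-y)=-\operatorname{sgn}\alpha_a$. All terms of (6) therefore cancel, except those with $b\in P^\circ$. By (5) and Lemma 7,
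$$\left|\sum_{b\in P^\circ\setminus\{a\}}\operatorname{sgn}\big((\alpha_a-\alpha_b)(\beta_a-\beta_b)\big)\right|=1\qquad\text{for every }a\in P^\circ.\tag{7}$$

**Step 3: the coordinates are oppositely ordered.** For $a,b\in P^\circ$, say that $a$ *dominates* $b$ if $|\alpha_a|>|\alpha_b|$ and $|\beta_a|>|\beta_b|$. Suppose this happens. Choose a point $a$ that dominates some point and is not itself dominated, and put $\eta=\operatorname{sgn}(\alpha_a\beta_a)$.

In the sum in (7), the point $-a$ contributes $\eta$. Each pair $\pm b$ dominated by $a$ contributes $2\eta$. Every other pair contributes $0$, since it exceeds $a$ in absolute value in exactly one coordinate. The sum thus has absolute value at least $3$, a contradiction.

So no point dominates another. Put $q_1=y$ and $q_m=x$, and let $q_2,\dots,q_{m-1}$ be the points of $P^\circ$ with positive abscissa, listed from left to right. Writing $q_i=(\alpha_i,\beta_i)$, we have
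$$0=\alpha_1<\dots<\alpha_m=1,\qquad1=|\beta_1|>\dots>|\beta_m|=0.$$
Set $\varepsilon_i=\operatorname{sgn}\beta_i$ for $i<m$, and $\varepsilon_m=1$. Then $[q_l,q_i]=\alpha_l\beta_i-\beta_l\alpha_i$ has sign $\varepsilon_i$ whenever $i<l$.

**Step 4: recovering the orientations.** For $i<l$, let $Q_{il}=\{\pm q_i,\dots,\pm q_l\}$. In this set, the points $\pm q_i$ have the extreme ordinates and the points $\pm q_l$ have the extreme abscissae. Hence every $Q_{il}$ arises from $P$ by the deletions of Step 1, and its hull is the parallelogram with vertices $\pm q_i,\pm q_l$.

Take any three points of $P$. Let $a=\pm q_i$ have the smallest index, let $c=\pm q_l$ have the largest, and let $b$ be the third. Since $ca$ is a hull edge of $Q_{il}$, the point $b$ lies on the same side of it as the origin. Thus $\sigma(c,a,b)=\operatorname{sgn}[c,a]$. By Step 3 this is exactly rule (2), so the map $\pm q_i\mapsto\pm p_i$ preserves all orientations. ∎

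## 6 Cups and Caps without Axioms

Four points $a,b,c,d$ with increasing abscissae form a *$4$-cup* if $\sigma(a,b,c)=\sigma(b,c,d)=1$, and a *$4$-cap* if both orientations are $-1$. We treat Problem 2 for arbitrary colorings of $r$-tuples.

Let $\chi$ color the $r$-subsets of $\{1,\dots,n\}$ with $\pm1$. Call a set $z_0<\dots<z_r$ a *monochromatic path* if
$$\chi(\{z_0,\dots,z_{r-1}\})=\chi(\{z_1,\dots,z_r\}).$$
For $r=2$ and colorings given by permutations, these are the monotone triples. Their minimum number was found by Myers [14] and is closely tied to Goodman's theorem [9]. See [11] for multiplicity problems in ordered graphs. The following lemma allows us to induct on $r$.

**Lemma 8.** *Let $x_1,\dots,x_L$ and $y_1,\dots,y_R$ be signs, and put $\ell=\min(L,R)$. Let $v_h$ be the number of occurrences of the less frequent sign among $x_{h+1},\dots,x_L,y_{h+1},\dots,y_R$. Then*
$$\sum_{h=1}^{\ell}v_h\le\#\{(i,j):x_i\ne y_j\}.$$

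*Proof.* Put $X=\sum_ix_i$, $Y=\sum_jy_j$ and $Z_h=\sum_{i>h}x_i+\sum_{j>h}y_j$. Twice the right side is $LR-XY$. Twice the left side is
$$\sum_{h=1}^\ell\big(L+R-2h-|Z_h|\big)=LR-\ell-\sum_{h=1}^\ell|Z_h|.$$
So we need $XY\le\ell+\sum_h|Z_h|$, which is clear if $XY\le0$.

Otherwise, after negating all signs and exchanging the sequences if necessary, we have $0<X\le Y$. Then $X\le\ell$ and $Z_h\ge X+Y-2h$. Therefore
$$\sum_{h=1}^\ell|Z_h|\ge\sum_{h=1}^X(X+Y-2h)=XY-X\ge XY-\ell.\qquad∎$$

**Theorem 3.** *For all $r\ge1$ and $n\ge0$, the minimum number of monochromatic paths in a $2$-coloring of the $r$-subsets of $\{1,\dots,n\}$ is $B_{r+1}(n)$.*

*Proof.* For the upper bound, color each set by the parity of its intersection with $\{1,\dots,\lfloor n/2\rfloor\}$. A path is then monochromatic exactly when $z_0$ and $z_r$ lie in the same half. There are $B_{r+1}(n)$ such paths.

We prove the lower bound by induction on $r$. For $r=1$ we are counting pairs of equal color, and there are at least $B_2(n)$ of these.

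Let $r\ge2$. For an $(r-1)$-set $M$, put $L=\min M-1$ and $R=n-\max M$, and define
$$x_i=\chi(\{i\}\cup M)\quad(1\le i\le L),\qquad y_j=-\chi(M\cup\{n+1-j\})\quad(1\le j\le R).$$
The monochromatic paths with $\{z_1,\dots,z_{r-1}\}=M$ correspond to the pairs with $x_i\ne y_j$.

For $1\le h\le\lfloor n/2\rfloor$, let $J_h=\{h+1,\dots,n-h\}$. We have $M\subseteq J_h$ exactly when $h\le\min(L,R)$. In that case, regard the signs $x_i$ and $y_j$ with $i,j>h$ as votes, and let $\chi_h(M)$ be the majority sign, breaking ties arbitrarily. By Lemma 8, the number of monochromatic paths of $\chi$ is at least the total number of losing votes over all $M$ and $h$.

Now let the $r$-set $F\subseteq J_h$ be a monochromatic path of $\chi_h$. It casts the vote $\chi(F)$ at $F\setminus\{\min F\}$ and the vote $-\chi(F)$ at $F\setminus\{\max F\}$. These two sets have the same color under $\chi_h$, so one of the votes loses. Different sets $F$ cast different votes. By induction, the total number of losing votes is at least
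$$\sum_{h=1}^{\lfloor n/2\rfloor}B_r(n-2h)=B_{r+1}(n).\qquad∎$$

**Corollary 3.** *The minimum total number of $4$-cups and $4$-caps among $n$ points in general position with distinct abscissae is $B_4(n)$. The minimum over all assignments of signs to triples is the same.*

*Proof.* The lower bound is Theorem 3 with $r=3$. By (3), it is attained by a double chain with $\lfloor n/2\rfloor$ points on one branch of the hyperbola and $\lceil n/2\rceil$ on the other. ∎

This has a consequence for pentagons that requires neither symmetry nor even size.

**Corollary 4.** *If $x,y$ are antipodal in an $n$-point set $P$, then*
$$\operatorname{pent}(P)-B_5(n)\ge\operatorname{pent}(P\setminus\{x,y\})-B_5(n-2).$$
*In particular, a smallest counterexample to the conjecture of [15] would have no antipodal pair.*

*Proof.* Combine Lemma 1 and Theorem 3 with the identity $B_5(n)-B_5(n-2)=B_4(n-2)$. ∎

## 7 Concluding Remarks and Future Work

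We have shown that the double chain and the pinwheel belong to one exponentially large family. For $2m\ge8$ points, this family contains the order types of all the best centrally symmetric sets.

**On symmetry breaking.** It is asked in [15] whether the four-fold symmetry of the pinwheel may be assumed without loss of generality. Four-fold symmetry implies central symmetry. By Theorem 2, for $n\ge8$ divisible by $4$, the existence of an optimal set with this symmetry is therefore equivalent to $\mu_5(n)=B_5(n)$.

Our results also give constraints that can safely be imposed when searching for a counterexample. If its size is even, Corollary 2 shows that it must have fewer than $4\binom{k+2}2$ $(\le k)$-edges for some $k\le n/2-2$.

**Open Problems.**

1. Does $\Sigma(P)$ always make up for a shortage of $(\le k)$-edges in Theorem 1? This is equivalent to the conjecture for even $n$.
2. Find an analogue of Theorem 1 for odd $n$ that is tight on the double chain.
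3. Does the pentagon encoding of [15] keep its optimum for every $n$ when the signotope axioms are removed, as happens for $4$-cups and $4$-caps?
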